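# A Short Analysis of Accelerated First-Order Bilevel Optimization under General Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper bounds the oracle complexity of RAGD-GS, a restarted accelerated method for nonconvex–strongly-convex bilevel problems with Hölder continuous higher derivatives. We give a short proof of that theorem, with the same algorithm, assumptions and exponents. It rests on two identities. The first writes the Hessian of the penalty function as a product of three matrices, from which its Hölder constant can be read off. The second is a three-point difference formula along the momentum direction, which cancels the curvature and gives descent without a potential function. Apart from calculus, the only result we quote is Nesterov's rate for strongly convex minimization.

## 1 Introduction

Bilevel problems model tasks, such as choosing hyperparameters, in which one objective is evaluated at the minimizer of another. We consider

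$$\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where $g$ is strongly convex in $y$ and $f$ may be nonconvex. The task is to find $x$ with $\|\nabla\varphi(x)\|=\mathcal O(\epsilon)$ from gradients of $f$ and $g$ alone.

Suppose that $\nabla^2_{xx}f$ and $\nabla^3g$ are Hölder continuous with exponents $\nu_f$ and $\nu_g$. The main result of [1], its Theorems 1 and 2, is that RAGD-GS solves this task with $\tilde{\mathcal O}(\epsilon^{-2+\nu_f\nu_g/(2+2\nu_f)})$ gradient calls, with explicit dependence on the problem constants. Most of that proof is spent on two questions: (i) why the penalized objective has a Hölder continuous Hessian, and (ii) why it decreases between restarts despite negative curvature. Both have short answers.

### 1.1 Related Work

**Nonconvex optimization:** The natural energy of accelerated gradient descent (AGD) can increase along directions of negative curvature. Jin, Netrapalli and Jordan [2] add a separate step for this case. Li and Lin [3] use restarts instead, and prove descent by diagonalizing a quadratic model and distinguishing cases. Marumo and Takeda [4] avoid diagonalization through two Hessian-free inequalities and a potential function containing gradient terms. Their analysis, which [1] adapts, is the closest to ours.

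For a heavy-ball method under Hölder continuous Hessians, the same authors prove descent by a weighted sum of inequalities [5]. That argument controls the best iterate of an epoch, whereas RAGD-GS restarts from the last one. Recent analyses treat randomized momentum [6], velocity control [7] and gradient descent with special step sizes [8], all of which are different algorithms.

**Bilevel optimization methods:** Kwon et al. [9] showed that the gradient of a value-function penalty approximates $\nabla\varphi$. Chen, Ma and Zhang [10] bounded the smoothness of this penalty independently of the penalty parameter, and accelerated the resulting method. Yang et al. [11] obtained acceleration using Hessian-vector products. The Hölder estimate in [1] extends the one in [10] by differentiating both solution maps twice and comparing the resulting tensors.

Table 1: Ingredients of the two proofs.

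| Step | Proof in [1] | This paper |
|---|---|---|
| Penalty Hessian | Second derivatives of solution maps | One factorization |
| Hölder constant | Local; needs a fixed-point equation and confined iterates | Global |
| Descent | Potential function, Jensen-type and trapezoidal inequalities | One three-point inequality |
| Small gradient | Weighted double sums | First index with $S_k<b^2k^3$ |
| Inner loops | A second descent estimate | Path length, from the same descent estimate |

### 1.2 Our Contribution

1. We prove descent from the fact that $x_{k-1}$, $x_k$ and the extrapolated point $w_k$ are collinear. A suitable combination of their function values contains no curvature term (Lemmas 4 and 6).
2. We derive all the smoothness estimates for the penalty from one factorization of its Hessian (Lemmas 1 and 2).
3. We recover the iteration, epoch and oracle bounds of [1] for all $\nu_f,\nu_g\in[0,1]$. No lemma of [1] is used, and the estimates it imports from [10] are proved here too.

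Several ingredients are borrowed. Averaging iterates to obtain a small gradient comes from [3, 4]. The form of Lemmas 5 and 6, and their combination with the restart rule, follow [4, 5]. The approximation bounds in Lemma 1 and the first-order estimates for the solution maps go back to [9, 10]. The three-point formula is the classical variable-step backward differentiation formula of order two [12, Section III.5]. The factorization is an elementary identity for a difference of Schur complements, and it is well known that the Hessian of a partial minimum is a Schur complement (see, e.g., [13]). Our contribution is the use of these last two identities in this analysis.

**Organization.** Section 2 treats the penalty function and Section 3 recalls the algorithm. Section 4 states the complexity results, and Section 5 concludes. The appendix contains the proofs, in the same order.

**Notation.** Norms are Euclidean or operator norms. Both $a\lesssim b$ and $a=\mathcal O(b)$ mean $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A map $A$ is $(\nu,H)$-Hölder if $\|A(u)-A(u')\|\le H\|u-u'\|^\nu$ for all $u,u'$. We set $0^0=1$.

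## 2 Preliminaries

We work under the hypotheses of [1].

**Assumption 1.** *The function $f$ is twice differentiable, $g$ is three times differentiable, $\nu_f,\nu_g\in[0,1]$, and:*

- *(i) $\inf\varphi>-\infty$;*
- *(ii) $g(x,\cdot)$ is $\mu$-strongly convex and $\nabla g$ is $L_g$-Lipschitz;*
- *(iii) $\nabla^2g$ is $\rho_g$-Lipschitz and $\nabla^3g$ is $(\nu_g,M_g)$-Hölder;*
- *(iv) $f(x,\cdot)$ is $C_f$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz;*
- *(v) $\nabla^2_{xx}f$ is $(\nu_f,H_f)$-Hölder;*
- *(vi) the other three blocks of $\nabla^2f$ are $\rho_f$-Lipschitz.*

Put $\ell=\max\{C_f,L_f,H_f,\rho_f,L_g,\rho_g,M_g\}$ and $\kappa=\ell/\mu\ge1$. Fix $\lambda\ge2\kappa$ and let $h=g+f/\lambda$. Since $L_f/\lambda\le\mu/2$, the function $h(x,\cdot)$ is $\mu/2$-strongly convex and $\nabla h$ is $2L_g$-Lipschitz. Let $y_\lambda^*(x)$ minimize $h(x,\cdot)$, and write

$$p(x)=(x,y^*(x)),\qquad p_\lambda(x)=(x,y^*_\lambda(x)).$$

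We denote the Jacobians of these maps by $J$ and $J_\lambda$, and usually omit the argument $x$. The penalty function, called $L_\lambda^*$ in [1], is

$$F=f(p_\lambda)+\lambda\big(g(p_\lambda)-g(p)\big).\tag{2}$$

**Lemma 1.** *Let Assumption 1 hold and $\lambda\ge2\kappa$. Then $F$ is twice differentiable, with*

$$\begin{pmatrix}\nabla F\\0\end{pmatrix}=\nabla f(p_\lambda)+\lambda\big(\nabla g(p_\lambda)-\nabla g(p)\big),\tag{3}$$

$$\nabla^2F=J^\top\big(\nabla^2f(p_\lambda)+B\big)J_\lambda,\qquad B:=\lambda\big(\nabla^2g(p_\lambda)-\nabla^2g(p)\big).\tag{4}$$

*Moreover, $0\le\varphi-F\le\ell\kappa/\lambda$ and $\|\nabla F-\nabla\varphi\|\le3\ell\kappa^3/\lambda$.*

Estimating the three factors in (4) separately gives the constants of [1], now on the whole space.

**Lemma 2.** *Under the same hypotheses, $\nabla F$ is $L$-Lipschitz and $\nabla^2F$ is $(\nu_f,H)$-Hölder, with*

$$L\lesssim\ell\kappa^3,\qquad H\lesssim\ell\kappa^3\gamma^{\nu_f},\qquad\text{where }\gamma:=\lambda^{1-\nu_g}\kappa^{1+\nu_g}\ge\kappa^2.\tag{5}$$

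From now on $\nu=\nu_f$, and $L,H>0$ are any constants with these properties.

## 3 Restarted Accelerated Gradient Descent under General Smoothness

Algorithm 1 is the method of [1]. An *epoch* is the part of the run between two restarts, and its iteration $k\ge1$ produces $x_k$. An iteration is *nonterminal* if the algorithm does not return in it. Within an epoch, set

$$\theta_k=\frac k{k+1},\qquad v_k=x_k-x_{k-1},\qquad S_k=\sum_{i=1}^k\|v_i\|^2.$$

**Algorithm 1** RAGD-GS [1]

```
Input: x_0 = x_init; λ, L, H, ν, ε; inner step counts T, T′
1  k ← 0,  x_{-1} ← x_0,  y ← 0,  z ← 0
2  loop
3     w_k ← x_k + θ_k v_k
4     z ← AGD(g(w_k,·), z, T)
5     y ← AGD(f(w_k,·) + λ g(w_k,·), y, T′)
6     G_k ← ∇_x f(w_k,y) + λ(∇_x g(w_k,y) − ∇_x g(w_k,z))
7     x_{k+1} ← w_k − G_k / L,  k ← k + 1
8     if ‖∇F(w̄_k)‖ ≤ ε, return w̄_k
9     if (k+1)^{4+ν} H² S_k^ν > L², set x_0 ← x_k and go to line 1
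```

**Restart Condition.** If an epoch reaches iteration $k$, the test in line 9 failed at all its earlier iterations. Equivalently,

$$H\big((j+1)S_j\big)^{\nu/2}\le\frac L{(j+1)^2}\qquad(1\le j<k).\tag{6}$$

**Averaged Solution.** The point tested in line 8 is the convex combination

$$\bar w_k=\sum_{i=0}^{k-1}\omega_iw_i,\qquad\omega_i=\frac{2(i+1)}{k(k+1)}.\tag{7}$$

Since $\bar w_0$ is undefined, we perform the stopping test before the counter is reset.

**Inner Loops.** Let $\psi$ be $\ell_\psi$-smooth and $\mu_\psi$-strongly convex, with minimizer $u^*$ and $\kappa_\psi=\ell_\psi/\mu_\psi$. The call $\mathrm{AGD}(\psi,u_0,T)$ performs $T$ steps of Nesterov's method from $u_0$, with step size $1/\ell_\psi$ and momentum $(\sqrt{\kappa_\psi}-1)/(\sqrt{\kappa_\psi}+1)$. Lines 4 and 5 use $(\ell_\psi,\mu_\psi)=(L_g,\mu)$ and $(2\lambda L_g,\lambda\mu/2)$, respectively. The step counts may vary between iterations.

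**Lemma 3** ([14, Section 2.2]). *The output $u_T$ satisfies*

$$\|u_T-u^*\|^2\le(1+\kappa_\psi)\big(1-\kappa_\psi^{-1/2}\big)^T\|u_0-u^*\|^2.$$

**Condition 1** (Inexact gradients). *For a given $\sigma>0$, lines 4 and 5 return points with*

$$\|z-y^*(w_k)\|\le\frac\sigma{2\lambda L_g},\qquad\|y-y_\lambda^*(w_k)\|\le\frac\sigma{4\lambda L_g}.$$

We have $G_k=\lambda\nabla_xh(w_k,y)-\lambda\nabla_xg(w_k,z)$, and the two terms are $2\lambda L_g$-Lipschitz and $\lambda L_g$-Lipschitz. By (3), Condition 1 therefore implies

$$\|G_k-\nabla F(w_k)\|\le\sigma.\tag{8}$$

## 4 Complexity Analysis

Throughout this section Assumption 1 holds, $\lambda\ge2\kappa$, and

$$0<\sigma\le\frac\epsilon{200},\qquad b:=\frac\epsilon{6L}.$$

### 4.1 Tools for Analysis

Our main tool is an inequality for three points on a line. For a quadratic, convex or not, it is an equality with $H=0$.

**Lemma 4** (Three-point inequality). *For $x,v\in\mathbb R^{d_x}$, $\theta\ge0$ and $w=x+\theta v$,*

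$$(1+2\theta)F(w)-(1+\theta)^2F(x)+\theta^2F(x-v)\le\theta(1+\theta)\langle\nabla F(w),v\rangle+\frac H2\theta^2(1+\theta)^2\|v\|^{2+\nu}.$$

The next two lemmas say that the iterates move far unless the algorithm stops, and that this movement lowers $F$. Each needs Condition 1 only for the gradients $G_0,\dots,G_{k-1}$ already computed.

**Lemma 5.** *Under Condition 1, if $k$ is the first iteration of an epoch with $S_k<b^2k^3$, then $\|\nabla F(\bar w_k)\|\le\epsilon$. Consequently, every nonterminal iteration $k$ satisfies*

$$S_k\ge b^2k^3\qquad\text{and}\qquad\sum_{i=1}^k\|v_i\|\le\sqrt{kS_k}\le\frac{S_k}{bk}.\tag{9}$$

**Lemma 6.** *Under Condition 1, every nonterminal iteration $k$ satisfies*

$$F(x_k)\le F(x_0)-\frac{LS_k}{24k}.$$

### 4.2 Main Results

Let $\Delta=\varphi(x_{\rm init})-\inf\varphi$ and $\Delta_\lambda=F(x_{\rm init})-\inf F$. We first count the outer iterations for an arbitrary $\epsilon>0$.

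**Proposition 1.** *Under Condition 1, Algorithm 1 stops after at most*

$$M:=1+3456\,\Delta_\lambda H^{\frac1{1+\nu}}\epsilon^{-\frac{2+\nu}{1+\nu}}$$

*epochs and at most $1+30\sqrt{ML\Delta_\lambda}/\epsilon$ iterations.*

Following [1], take $\lambda$ to be $\max\{2\kappa,\,3\ell\kappa^3/\epsilon,\,\ell\kappa^2/\Delta\}$ or a larger constant multiple of it. The rates in [1] come from substituting the middle term for $\lambda$. They thus concern the range of small $\epsilon$ in which that term dominates, which we make explicit:

$$\epsilon\le\min\{\ell\kappa^2,\kappa\Delta\},\qquad\text{so that}\qquad\lambda\asymp\ell\kappa^3/\epsilon.\tag{10}$$

**Theorem 1.** *Under Assumption 1, Condition 1 and (10), Algorithm 1 returns a point $\bar w$ with $\|\nabla\varphi(\bar w)\|\le2\epsilon$. The number of iterations is*

$$\mathcal O\Big(\Delta\,\ell^{\frac{2+2\nu_f-\nu_f\nu_g}{2+2\nu_f}}\kappa^{\frac{6+7\nu_f-2\nu_f\nu_g}{2+2\nu_f}}\epsilon^{-\frac{4+4\nu_f-\nu_f\nu_g}{2+2\nu_f}}\Big),$$

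*and the number of epochs is*

$$\mathcal O\Big(\Delta\,\ell^{\frac{1+\nu_f-\nu_f\nu_g}{1+\nu_f}}\kappa^{\frac{3+4\nu_f-2\nu_f\nu_g}{1+\nu_f}}\epsilon^{-\frac{2+2\nu_f-\nu_f\nu_g}{1+\nu_f}}\Big).$$

It remains to enforce Condition 1. Define

$$\delta=\frac\sigma{4\lambda L_g},\qquad Y=\|y^*(x_{\rm init})\|+\frac{576\,\kappa\Delta}\epsilon+1,\qquad\Gamma=\sqrt{5\kappa}\,\Big(1+\frac{2Y}\delta\Big).$$

**Theorem 2.** *Under Assumption 1 and (10), suppose that the inner step counts always satisfy*

$$T\ge2\sqrt{L_g/\mu}\,\log\Gamma,\qquad T'\ge4\sqrt{L_g/\mu}\,\log\Gamma.\tag{11}$$

*Then Condition 1 holds throughout the run, so Theorem 1 applies. With $\sigma\asymp\epsilon$ and step counts of the order in (11), the total number of first-order oracle calls is*

$$\tilde{\mathcal O}\Big(\Delta\,\ell^{\frac{2+2\nu_f-\nu_f\nu_g}{2+2\nu_f}}\kappa^{\frac{7+8\nu_f-2\nu_f\nu_g}{2+2\nu_f}}\epsilon^{-\frac{4+4\nu_f-\nu_f\nu_g}{2+2\nu_f}}\Big),$$

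*where $\tilde{\mathcal O}$ hides one factor $\log\Gamma$.*

For $\nu_f=\nu_g=1$ the bound is $\tilde{\mathcal O}(\Delta\ell^{3/4}\kappa^{13/4}\epsilon^{-7/4})$.

**Remark 1** (Parameters of [1]). The tolerance in [1] is $\sigma=\epsilon/(64c+1)$ with $c=2\sqrt6+27$, which is below $\epsilon/200$. Its Hölder constant is asserted only at distances up to $3(L/H)^{1/\nu}$. That constant is also admissible, since by (6) the proofs of Lemmas 5 and 6 compare Hessians only at distances up to $2(L/H)^{1/\nu}$. Its inner step counts (44)–(47) contain an unspecified gradient bound $C$ inside the logarithm. They satisfy (11) once $C$ is a sufficiently large polynomial in the problem data.

**Remark 2** (Stopping test). Line 8 involves the exact gradient of $F$, and [1] does not count its cost. It can be replaced by the test $S_k<b^2k^3$, which needs no oracle call. Lemma 5 then certifies the output, and the remaining proofs use line 8 only through (9).

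## 5 Conclusion

The complexity bounds for RAGD-GS follow from two cancellations. Lower-level optimality removes the term $\lambda\nabla^2g(p)(J_\lambda-J)$ from the Hessian of the penalty, and collinearity removes the curvature from the descent estimate. The second cancellation does not use the bilevel structure. Lemmas 4–6 and Proposition 1 hold for any lower-bounded function with a Lipschitz gradient and a Hölder Hessian, given gradient estimates satisfying (8).

# Appendix

## A Proofs of the Lemmas in Section 2

We split vectors in $\mathbb R^{d_x+d_y}$, and matrices with that many rows, into an upper block (the $x$ rows) and a lower block (the $y$ rows). Such a vector or matrix is *vertical* if its upper block is zero.

### A.1 Proof of Lemma 1

The maps $\nabla_yg$ and $\nabla_yh$ are continuously differentiable, and

$$\nabla_yg(p)=0,\qquad\nabla_yh(p_\lambda)=0.\tag{12}$$

By the implicit function theorem, $p$ and $p_\lambda$ are continuously differentiable, and the lower blocks of $\nabla^2g(p)J$ and $\nabla^2h(p_\lambda)J_\lambda$ vanish. The upper blocks of $J$ and $J_\lambda$ are the identity. Hence their lower blocks have norms at most $L_g/\mu\le\kappa$ and $4L_g/\mu\le4\kappa$.

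Strong convexity and (12) give $\mu\|p_\lambda-p\|\le\|\nabla_yg(p_\lambda)\|=\|\nabla_yf(p_\lambda)\|/\lambda\le\ell/\lambda$. Thus

$$\|J\|\le2\kappa,\qquad\|J_\lambda\|\le5\kappa,\qquad\|p_\lambda-p\|\le\kappa/\lambda,\qquad\|B\|\le\ell\kappa.\tag{13}$$

Since $\nabla^2g(p)$ is symmetric, we also have

$$J^\top\begin{pmatrix}a\\0\end{pmatrix}=a,\qquad J^\top\nabla^2g(p)\,V=0\quad\text{for every vertical }V.\tag{14}$$

*Derivatives.* The chain rule applied to $F=\lambda(h(p_\lambda)-g(p))$, together with (12), gives (3). Differentiating (3) gives

$$\begin{pmatrix}\nabla^2F\\0\end{pmatrix}=\big(\nabla^2f(p_\lambda)+B\big)J_\lambda+\lambda\nabla^2g(p)(J_\lambda-J).\tag{15}$$

The matrix $J_\lambda-J$ is vertical, so multiplying by $J^\top$ proves (4).

*Approximation.* The inequalities $h(p_\lambda)\le h(p)$ and $g(p_\lambda)\ge g(p)$ give $\varphi\ge F\ge f(p_\lambda)\ge\varphi-\ell\kappa/\lambda$. Next, $\nabla\varphi=J^\top\nabla f(p)$ and $p_\lambda-p$ is vertical. By (3) and (14),

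$$\nabla F-\nabla\varphi=J^\top\Big[\nabla f(p_\lambda)-\nabla f(p)+\lambda\big(\nabla g(p_\lambda)-\nabla g(p)-\nabla^2g(p)(p_\lambda-p)\big)\Big].$$

By (13), the norm is at most $2\kappa\big(\ell\kappa/\lambda+\ell\kappa^2/(2\lambda)\big)\le3\ell\kappa^3/\lambda$. ∎

### A.2 Proof of Lemma 2

By (13), the three factors in (4) have norms $\mathcal O(\kappa)$, $\mathcal O(\ell\kappa)$ and $\mathcal O(\kappa)$. This gives the bound on $L$. Now fix $x,x'$ and let $r=\|x-x'\|$.

*The Jacobians are $\mathcal O(\kappa\gamma)$-Lipschitz.* Let $R$ be the lower block of $\nabla^2h(p_\lambda)$. It is $\mathcal O(\ell\kappa)$-Lipschitz in $x$ by (iii), (vi) and (13). Since $RJ_\lambda=0$ and $J_\lambda(x)-J_\lambda(x')$ is vertical,

$$\frac\mu2\|J_\lambda(x)-J_\lambda(x')\|\le\big\|R(x)\big(J_\lambda(x)-J_\lambda(x')\big)\big\|=\big\|\big(R(x')-R(x)\big)J_\lambda(x')\big\|\lesssim\ell\kappa^2r.$$

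So $J_\lambda$ is $\mathcal O(\kappa^3)$-Lipschitz, and $\kappa^3\le\kappa\gamma$. The same argument with $g$ in place of $h$ applies to $J$.

*The matrix $B$ is $\mathcal O(\ell\kappa\gamma)$-Lipschitz.* The lower block of (15) gives $\lambda\mu\|J_\lambda-J\|\lesssim\ell\kappa^2$, that is, $\lambda\|J_\lambda-J\|\lesssim\kappa^3$. The derivative of $B$ along a unit vector $u$ is

$$\lambda\big(\nabla^3g(p_\lambda)-\nabla^3g(p)\big)[J_\lambda u]+\lambda\nabla^3g(p)[(J_\lambda-J)u].$$

Since $\|\nabla^3g\|\le\rho_g\le\ell$, its norm is $\lesssim\lambda\ell(\kappa/\lambda)^{\nu_g}\kappa+\ell\kappa^3=\ell\gamma+\ell\kappa^3\lesssim\ell\kappa\gamma$.

*The product.* A map that is bounded by $a$ and $a\gamma$-Lipschitz varies between $x$ and $x'$ by at most $a\min\{2,\gamma r\}\le2a(\gamma r)^{\nu_f}$. Apply this to $J$ and $J_\lambda$ with $a\asymp\kappa$. Apply it with $a\asymp\ell\kappa$ to $B$ and to the three Lipschitz blocks of $\nabla^2f(p_\lambda)$. The remaining block varies by at most $\ell(5\kappa r)^{\nu_f}$, by (v).

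Each factor in (4) therefore varies by $\mathcal O((\gamma r)^{\nu_f})$ times the bound on its norm. Changing one factor at a time gives $\|\nabla^2F(x)-\nabla^2F(x')\|\lesssim\ell\kappa^3(\gamma r)^{\nu_f}$. ∎

## B Proofs of the Results in Section 4

Because $\nabla F$ is Lipschitz and differentiable, Taylor's formula with integral remainder holds even when $\nu=0$.

### B.1 Proof of Lemma 4

Expand at $w$:

$$F(w-av)=F(w)-a\langle\nabla F(w),v\rangle+a^2q(a),\qquad q(a)=\int_0^1(1-s)\langle\nabla^2F(w-sav)v,v\rangle\,ds.$$

Use $a=\theta$ for $F(x)$ and $a=1+\theta$ for $F(x-v)$. The left side of the lemma becomes

$$\theta(1+\theta)\langle\nabla F(w),v\rangle+\theta^2(1+\theta)^2\big(q(1+\theta)-q(\theta)\big).$$

The Hessians in the two integrals are evaluated at points at most $\|v\|$ apart. Hence $q(1+\theta)-q(\theta)\le\frac H2\|v\|^{2+\nu}$. ∎

### B.2 Proof of Lemma 5

Lines 3 and 7 give $(i+1)G_i=L\big(iv_i-(i+1)v_{i+1}\big)$. Summing over $i<k$,

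$$\sum_{i<k}\omega_iG_i=-\frac{2L}{k+1}v_k.$$

By the minimality of $k$, we have $\|v_k\|^2=S_k-S_{k-1}<b^2\big(k^3-(k-1)^3\big)\le3b^2k^2$. With (8), this gives $\|\sum_{i<k}\omega_i\nabla F(w_i)\|\le\sigma+2\sqrt3Lb$.

For $i<k$, the vector $w_i-x_0$ is a combination of $v_1,\dots,v_{k-1}$ with coefficients in $[0,2]$. The same then holds for $\bar w_k-x_0$, so $\|w_i-\bar w_k\|\le2\sqrt{kS_{k-1}}$. Expand each $\nabla F(w_i)$ to first order at $\bar w_k$. The linear terms average to zero by (7), leaving

$$\Big\|\nabla F(\bar w_k)-\sum_{i<k}\omega_i\nabla F(w_i)\Big\|\le\frac H{1+\nu}\big(2\sqrt{kS_{k-1}}\big)^{1+\nu}\le2L\sqrt{S_{k-1}/k^3}\le2Lb.$$

The middle step uses $2^\nu\le1+\nu$ and (6) with $j=k-1$; for $k=1$ both of its sides are zero. Altogether, $\|\nabla F(\bar w_k)\|\le\sigma+(2+2\sqrt3)\epsilon/6\le\epsilon$.

The algorithm thus returns no later than the first violation of $S_k\ge b^2k^3$. This and the Cauchy–Schwarz inequality give (9). ∎

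### B.3 Proof of Lemma 6

*One step.* Fix $0\le i<k$ and write $\theta=\theta_i$. Put

$$A_i=(1+2\theta)F(x_{i+1})-(1+\theta)^2F(x_i)+\theta^2F(x_{i-1}).$$

Let $u=x_{i+1}-w_i=v_{i+1}-\theta v_i$. By (8), $\nabla F(w_i)=e-Lu$ with $\|e\|\le\sigma$. Since $\nabla F$ is $L$-Lipschitz,

$$F(x_{i+1})-F(w_i)\le\langle e,u\rangle-\frac L2\|u\|^2.$$

Add $1+2\theta$ times this inequality to Lemma 4 with $(x,v)=(x_i,v_i)$. Use $\|u\|^2+2\langle u,\theta v_i\rangle=\|v_{i+1}\|^2-\theta^2\|v_i\|^2$ and discard the leftover term $-\frac L2\theta\|u\|^2$. This gives

$$A_i\le\frac L2(1+\theta)\big(\theta^2\|v_i\|^2-\|v_{i+1}\|^2\big)+\big\langle e,(1+2\theta)v_{i+1}-\theta^2v_i\big\rangle+\frac H2\theta^2(1+\theta)^2\|v_i\|^{2+\nu}.$$

The last term vanishes for $i=0$. For $i\ge1$, (6) gives $H\|v_i\|^\nu\le L(1-\theta)^2$, so that term is at most $\frac L2\theta^2(1-\theta^2)^2\|v_i\|^2\le\frac L2\theta(1-\theta^2)\|v_i\|^2$. Therefore

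$$A_i\le\frac L2(1+\theta_i)\big(\theta_i\|v_i\|^2-\|v_{i+1}\|^2\big)+\sigma\big(\|v_i\|+3\|v_{i+1}\|\big).\tag{16}$$

*Summing the right sides.* Sum (16) over $0\le i<k$, recalling that $v_0=0$. The coefficient of $-\frac L2\|v_j\|^2$ is at least $1$ for $j=k$. For $1\le j<k$ it is

$$1+\theta_{j-1}-\theta_j(1+\theta_j)=\frac{2j^2-1}{j(j+1)^2}\ge\frac1{2(j+1)}\ge\frac1{2k}.$$

By (9) and $4\sigma/b=24L\sigma/\epsilon\le L/8$,

$$\sum_{i<k}A_i\le-\frac{LS_k}{4k}+\frac{4\sigma S_k}{bk}\le-\frac{LS_k}{8k}.$$

*Summing the left sides.* Adding a constant to $F$ does not change $A_i$, so assume $F(x_0)=0$. By induction on $k$, we may assume $F(x_j)\le0$ for $1\le j<k$. The coefficient of such an $F(x_j)$ in $\sum_{i<k}A_i$ is at most

$$(1+2\theta_{j-1})-(1+\theta_j)^2+\theta_{j+1}^2=(\theta_{j+1}+\theta_j)(\theta_{j+1}-\theta_j)-2(\theta_j-\theta_{j-1})\le0,$$

because $\theta_{j+1}+\theta_j\le2$ and the increments of $(\theta_j)$ are positive and decreasing. These values therefore contribute nonnegative terms to the sum, and

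$$(1+2\theta_{k-1})F(x_k)\le\sum_{i<k}A_i\le-\frac{LS_k}{8k}.$$

Since $1\le1+2\theta_{k-1}\le3$, the lemma follows. ∎

### B.4 Proof of Proposition 1

Consider any finite initial part of the run consisting of nonterminal iterations. Let $k_t\ge1$ of them belong to epoch $t$, and define $n_t>0$ by $S_{k_t}=b^2k_tn_t^2$ in that epoch. Then $n_t\ge k_t$ by (9). By Lemma 6, epoch $t$ lowers $F$ by at least $Lb^2n_t^2/24$. Hence

$$\sum_tn_t^2\le864\,L\Delta_\lambda/\epsilon^2.\tag{17}$$

If epoch $t$ restarts at iteration $k_t$, then

$$L^2<(2k_t)^{4+\nu}H^2(b^2k_tn_t^2)^\nu\le16H^2(\epsilon/L)^{2\nu}n_t^{4+4\nu},$$

so $n_t^2\ge\frac L4(H\epsilon^\nu)^{-1/(1+\nu)}$. By (17) there are at most $M-1$ restarts, and so at most $M$ epochs. The Cauchy–Schwarz inequality now gives

$$\sum_tk_t\le\Big(M\sum_tn_t^2\Big)^{1/2}\le30\sqrt{ML\Delta_\lambda}/\epsilon.$$

This bounds the number of nonterminal iterations, and the terminal iteration adds one. ∎

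### B.5 Proof of Theorem 1

By Lemma 1 and the choice of $\lambda$, the output satisfies $\|\nabla\varphi(\bar w)\|\le\epsilon+3\ell\kappa^3/\lambda\le2\epsilon$. Likewise, $\Delta_\lambda\le\Delta+\ell\kappa/\lambda\le2\Delta$. By (5) and (10),

$$H\lesssim\bar H:=\ell\kappa^3\gamma^\nu\asymp\ell^{1+\nu-\nu\nu_g}\kappa^{3+4\nu-2\nu\nu_g}\epsilon^{-\nu+\nu\nu_g}.$$

Put $\bar M=(\Delta/\epsilon)(\bar H/\epsilon)^{1/(1+\nu)}$. From (10) and $\gamma\ge\kappa^2$ we get $\bar H/\epsilon\ge\kappa^{1+\nu}$, so $\bar M\ge\kappa\Delta/\epsilon\ge1$. We also have $\ell\kappa^3\Delta/\epsilon^2\ge1$ by (10).

The additive constants in Proposition 1 can therefore be absorbed. There are $\mathcal O(\bar M)$ epochs and $\mathcal O\big(\sqrt{\bar M\ell\kappa^3\Delta}/\epsilon\big)$ iterations. Substituting $\bar H$ gives the two stated expressions. ∎

### B.6 Proof of Theorem 2

We prove by induction over the whole run that both inner loops have error at most $\delta$, which implies Condition 1. Suppose this holds for all iterations before the current one. Those iterations are nonterminal.

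By (9) and Lemma 6, the distance travelled so far in any epoch satisfies

$$\sum_{i=1}^k\|v_i\|\le\frac{S_k}{bk}\le\frac{144}\epsilon\big(F(x_0)-F(x_k)\big).$$

The entire path of the iterates thus has length at most $144\Delta_\lambda/\epsilon\le288\Delta/\epsilon$. Every query point $w=x_k+\theta_kv_k$ so far, including the current one, lies within $576\Delta/\epsilon$ of $x_{\rm init}$. By Appendix A.1, $y^*$ is $\kappa$-Lipschitz and $\|y^*_\lambda-y^*\|\le\kappa/\lambda\le1$. So $y^*(w)$ and $y_\lambda^*(w)$ have norm at most $Y$ at all these points.

Each current inner loop starts from $0$ or from its previous output, and hence within $2Y+\delta$ of its minimizer. By Lemma 3 and (11), its final error is at most

$$\sqrt{5\kappa}\,\Gamma^{-1}(2Y+\delta)=\delta.$$

This completes the induction. Each outer iteration uses $\mathcal O(T+T')=\mathcal O(\sqrt\kappa\log\Gamma)$ gradient calls. Multiplying by the iteration bound of Theorem 1 gives the stated total. ∎
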